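# Information and Distortion Metrics for Gaussian Sensor Networks with Ordered Channels

Claude

*Autonomous unpublished manuscript*

*Abstract*—A vehicle that collects data from $M$ sensors over a Gaussian multiple-access channel needs to know how well it can estimate the source from each location. The known upper and lower bounds on the distortion can differ by a factor of order $M$. This paper treats a weighted sum-power constraint, for networks in which the sensor with the best observation also has the best link. For these networks, one explicit formula gives the optimal mutual information, over all codes and block lengths. The same formula gives the optimal mean squared error if a vanishing fraction of extra bandwidth is allowed. No extra bandwidth is needed as long as the predicted error is at least the noise variance of the best sensor. On the distortion scale, the formula is accurate to a factor $\exp(O(\log^{2/3}M))$ times a factor polylogarithmic in $M$ and the link SNRs. The converse rests on a new inequality for the entropy of a sum of independent random vectors. In general, neither of the known bounds has the right exponent.

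## I. INTRODUCTION

An autonomous vehicle that gathers data from a sensor network selects its channel gains by selecting its position. To plan a path, it needs the distortion attainable at each position. Akyol and Mitra [1] studied this quantity for a Gaussian source, noisy sensors and a Gaussian multiple-access channel. They gave an upper bound from amplify-and-forward (AF) and a lower bound from maximal correlation, and showed that the two can lead to very different paths. Their experiments singled out *ordered* channels, where better observations go with better links. With five weak sensors, the two bounds were close in that case. The true metric remained unknown.

Gastpar [2] proved that AF is optimal in the symmetric network, and Tian, Chen, Diggavi and Shamai [3] extended this to parameters obeying a proportionality relation. Related bounds for two sources appear in [4], the best AF power allocation in [5], and comparisons with coded schemes in [6]. The converses in [1]–[4] credit each sensor with the beamforming gain that its correlation permits.

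That credit can be far too large. Suppose that a crowd of noisy sensors assists one precise sensor. The crowd raises the received power, but it also transmits its own observation noise, which occupies part of the channel. A code can try to make this noise cheap, for example by placing it on a lattice or by making it sparse. We show that, to first order, the entropy of the noise always cancels the gain.

This paper makes the following contributions.

- We prove a converse for every network and block length, in which any set of sufficiently noisy sensors loses its beamforming gain (Theorem 1).
- Under a weighted sum-power constraint, and when the best sensor has the best link, we give a formula accurate up to subpolynomial factors (Theorem 2). It gives the optimal mutual information at all powers. It gives the optimal distortion at all powers with vanishing excess bandwidth, and without excess bandwidth down to the noise variance of the best sensor.
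- We bound the entropy of a sum of independent vectors from below in terms of their correlations with Gaussian vectors (Theorem 3). The error per coordinate does not depend on the dimension.
- We exhibit ordered networks whose true exponent lies anywhere between the two bounds of [1]. We also give an unordered network in which a lattice code has the optimal exponent and AF does not.

Charging a code for the observation noise it conveys is an idea from the CEO problem [7], where the messages arrive separately. Here they are added, and structured codes [8] make a sum much cheaper than its terms. The sumset entropy inequalities in [9], [10] gain a constant per doubling in total, whereas we need a gain in every coordinate. Our proof borrows the multiscale viewpoint of Hochman [11], Pisier's argument for the Rademacher projection [12], and conditioning on Gaussian observations as in Eldan [13].

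Section II describes the model, Section III derives the metrics, Section IV gives examples, and Section V concludes. The appendices contain the entropy inequality and the block codes.

## II. COMMUNICATION MODEL

### A. Notation

Logarithms are natural. The letter $C$ and the symbols $O(\cdot)$ and $\asymp$ involve only absolute constants. We write $|\cdot|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Euclidean, Frobenius and nuclear norms. The number of singular values of $L$ that are at least $x$ is $\nu(L,x)$. The letters $G,W,Z$ denote standard Gaussian vectors. Couplings that depend on a parameter are chosen measurably.

For a $d\times d$ matrix $L$, put $\mathcal D(L)=\frac12\log\det(I+LL^*)$. The inequalities of Jensen and Bessel give

$$\mathcal D(L)\le \tfrac d2\log\big(1+\|L\|_F^2/d\big),\qquad \|\mathbb E[\xi G^\top]\|_F^2\le\mathbb E|\xi|^2. \tag{1}$$

For $K\succ0$ and an independent $Z$, put

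$$\mathcal H_K(\xi|V)=I(\xi;\xi+K^{1/2}Z\mid V).$$

For a scalar $t$, $\mathcal H_t$ means $\mathcal H_{tI}$.

### B. Problem Definition

The source is $S\sim\mathcal N(0,I_N)$, and there are $M\ge2$ sensors. Sensor $m$ observes $U_m=\beta_mS+W_m$. It transmits $X_m=f_m(U_m)\in\mathbb R^{N'}$, with $\mathbb E|X_m|^2\le N'P_m$. The receiver observes

$$Y=\sum_m\alpha_mX_m+Z.$$

The source and all noises are independent, and $\alpha_m,\beta_m>0$. The weighted sum-power constraint is $\sum_mr_mP_m\le P_T$, with $r_m>0$. We absorb $\alpha_m$ into $X_m$ and define

$$a_m=\alpha_m\sqrt{P_m},\qquad s_m=\alpha_m^2P_T/r_m,\qquad \ell=\log\Big(3M+\sum_ms_m\Big).$$

Thus $s_m$ is the SNR of link $m$ when it receives the whole budget, and the constraint reads $\sum_ma_m^2/s_m\le1$.

We use three metrics, each optimized over all block lengths, codes and power allocations.

- $J_S(P_T)$ is the infimum of $\mathbb E|S-\hat S|^2/N$ with $N'=N$. This is the source reconstruction metric of [1].
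- $J_S^+(P_T)$ is the same infimum with $N\le N'\le(1+1/\ell)N$.
- $I_S(P_T)$ is the supremum of $I(S;Y)/N$ with $N'=N$.

Every code has distortion at least $e^{-2I(S;Y)/N}$. The bounds of [1] on $J_S(P_T)$ are

$$J_S^U=\Big(1+\sum_m\frac{s_m\beta_m^2}{1+\beta_m^2+s_m}\Big)^{-1},\qquad J_S^L=\frac1{1+|\beta|^2}\Big(1+\frac{|\beta|^2}{1+\varsigma}\Big), \tag{2}$$

where $\varsigma$ is the largest received signal power that AF encoders can produce.

## III. DISTORTION METRICS

### A. Fixed Power Allocation

**Theorem 1.** *Let $\tau\ge1$ and $\mathcal A\subseteq\{m:\beta_m^2\le\tau\}$, and put*

$$\sigma^2=1+\sum_{m=1}^Ma_m^2+\sum_{m\in\mathcal A}\frac{\beta_m^2}\tau+\Big(\sum_{m\notin\mathcal A}a_m\min\Big\{1,\frac{\beta_m}{\sqrt\tau}\Big\}\Big)^2. \tag{3}$$

*In every network, every code with $N'\ge N$ satisfies*

$$I(S;Y)\le\tfrac N2\log\tau+N'\log\sigma+CN'\log^{2/3}M.$$

*Proof:* Let $u=1/(8\tau)$. Realize $S$ as $B_1$, where $(B_t)$ is a standard Brownian motion in $\mathbb R^N$ independent of the noises. Put

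$$\Phi_m(x)=\mathbb Ef_m\big(\beta_mx+\sqrt{1-\beta_m^2u}\,W\big),\qquad\Phi=\sum_{m\in\mathcal A}\Phi_m,\qquad X_{\mathcal A}=\sum_{m\in\mathcal A}X_m.$$

Then $\mathbb E[\Phi(B_{1+u})|S]=\mathbb E[X_{\mathcal A}|S]$. We measure the size of this coherent signal by

$$\varrho(x,w)=\sup\ \mathcal D\big(\mathbb E[\Phi(x+\sqrt w\,W)G^\top]/\sigma\big),\qquad R(t)=\mathbb E\varrho(B_t,1+u-t).$$

The supremum is over all couplings of $W\in\mathbb R^N$ with $G\in\mathbb R^{N'}$.

*Step 1: the noise entropy bounds $R(1)$.* Fix $S=s$ and a coupling $(W,G)$. For $m\in\mathcal A$, take $j_m=\lfloor1/(\beta_m^2u)\rfloor$ independent copies $(W^{(i)},G^{(i)})$ of it and an independent $W'$. Set

$$W_m=\beta_m\sqrt u\sum_iW^{(i)}+\sqrt{1-j_m\beta_m^2u}\,W',\qquad G_m=b_m\sum_iG^{(i)},\qquad b_m=j_m^{-1/2}.$$

Both vectors are standard Gaussian, $b_m^2\le\beta_m^2/\tau$, and

$$\sum_{m\in\mathcal A}b_m\mathbb E[X_mG_m^\top]=\mathbb E[\Phi(s+\sqrt u\,W)G^\top].$$

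Given $S=s$, the $X_m$ with $m\in\mathcal A$ are independent. Write $N'v(s)$ for their total variance, so that $\mathbb Ev(S)\le\sigma^2$. Apply Theorem 3 of Appendix B with $n=M$, padding with zero vectors, and with $\sigma^2+v(s)$ in place of $\sigma^2$. Returning to the normalization $\sigma$ costs at most $\frac{N'}2\log(1+v(s)/\sigma^2)$. Averaging over $s$ gives

$$R(1)\le\mathcal H_1(X_{\mathcal A}|S)+CN'\log^{2/3}M. \tag{4}$$

*Step 2: later times.* Let $1\le t\le1+u$, and choose a coupling for each value of $B_t$. By an orthogonal transformation of $G$ we can make its matrix $L$ positive semidefinite without changing $\mathcal D(L/\sigma)$. Mixing these couplings given $S$ produces a coupling with matrix $\bar L=\mathbb E[L|S]$, admissible for $\varrho(S,u)$. By concavity,

$$\mathbb E\mathcal D(L/\sigma)\le\mathbb E\log\det(I+L/\sigma)\le\mathbb E\log\det(I+\bar L/\sigma)\le\mathbb E\mathcal D(\bar L/\sigma)+N'.$$

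Hence $R(t)\le R(1)+N'$.

*Step 3: a slightly earlier time.* Let $\delta=1/(4\log^2(2M))$ and $\theta_0=\pi/4+\delta$. Put $t_0=1+u\cos2\theta_0=1-u\sin2\delta$. We claim that

$$R(t_0)\le R(1)+CN'. \tag{5}$$

Write $B_{t_0}=B_{1-u}+\sqrt{2u}\,W\cos\theta_0$ and $B_{1+u}=B_{t_0}+\sqrt{2u}\,W'\sin\theta_0$. For each value of $B_{t_0}$ fix a coupling $(W',G)$, so that $G$ is independent of $(B_{1-u},W)$. Define

$$\psi_\theta=\Phi\big(B_{1-u}+\sqrt{2u}\,(W\cos\theta+W'\sin\theta)\big),\qquad\varphi(\theta)=\mathbb E\mathcal D\big(\mathbb E[\psi_\theta G^\top|B_{1-u},W]/\sigma\big).$$

For $0\le\theta\le\pi/4$, Step 2 gives $\varphi(\theta)\le R(1+u\cos2\theta)\le R(1)+N'$.

Next we continue $\varphi$ to complex $\theta$. Expand $z\mapsto\Phi(B_{1-u}+\sqrt{2u}\,z)$ in Hermite polynomials. Each $\Phi_m$ is a Gaussian smoothing of $f_m$, with squared correlation $2\beta_m^2u/(1+\beta_m^2u)\le1/4$. The part of degree $j$ therefore has $L^2$ norm at most

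$$2^{-j}\sqrt{N'}\sum_ma_m\le2^{-j}\sigma\sqrt{MN'}.$$

Its contribution to $\psi_\theta$ is a trigonometric polynomial of degree at most $j$, whose Fourier coefficients are orthogonal by rotation invariance. For complex $\theta$ its norm thus grows by at most $e^{j|\operatorname{Im}\theta|}$. The series converges in $L^2$, uniformly for $|\operatorname{Im}\theta|\le1/2$, and (1) gives $\varphi\le CN'\log M$ in this strip.

For an analytic matrix $L$, the Cauchy–Binet formula writes $\det(I+LL^*)$ as a sum of squared moduli of analytic functions, so $\mathcal D(L)$ is subharmonic. Apply this to the partial sums. Since $\mathcal D$ is Lipschitz, $\varphi$ is a uniform limit of continuous subharmonic functions.

Consider the disc $|\theta-\pi/4|<1/2$, slit along its left radius. The harmonic measure of the outer circle at $\theta_0$ is $\frac4\pi\arctan\sqrt{2\delta}$. The maximum principle gives $\varphi(\theta_0)\le R(1)+N'+C\sqrt\delta\,N'\log M$, which proves (5).

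*Step 4: the output entropy.* Let $S_0=B_{t_0}$ and $Y'=Y-\mathbb E[X_{\mathcal A}|S]$. Given $S_0$, the maximal correlation of $S$ and $U_m$ is at most $\min\{1,\beta_m/\sqrt\tau\}$ [14]. The inputs are independent given $S$, so the law of total variance yields

$$\mathbb E\operatorname{tr}\operatorname{Cov}(Y'|S_0)\le N'\sigma^2.$$

Apply Lemma 1 of Appendix A to the law of $Y$ given $S_0$, drawing $G$ from $(Y,S_0)$. This gives $h(Y|S_0)-h(Z)\le\mathbb E\log\det(L+L')$, where

$$L=\mathbb E[\Phi(B_{1+u})G^\top|S_0],\qquad L'=\mathbb E[Y'G^\top|S_0].$$

By Cauchy–Binet and Cauchy–Schwarz,

$$\log\det(L+L')\le N'\log\sigma+\mathcal D(L/\sigma)+\mathcal D(L'/\sigma).$$

Using (1) for the last term, we obtain

$$h(Y|S_0)\le h(Z)+N'\log\sigma+R(t_0)+N'.$$

On the other hand, $h(Y|S)\ge h(X_{\mathcal A}+Z|S)=h(Z)+\mathcal H_1(X_{\mathcal A}|S)$. Subtracting and using (4) and (5), we get $I(S;Y|S_0)\le N'\log\sigma+CN'\log^{2/3}M$. Adding $I(S;S_0)=\frac N2\log(8\tau/\sin2\delta)$ completes the proof. ∎

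**Remark 1.** *The last term of (3) is the beamforming gain. In the lower bound of [1] every sensor contributes to it. Here the sensors in $\mathcal A$ do not.*

### B. Optimized Power Allocation

Number the sensors so that $\beta_1=\max_m\beta_m$, and define

$$\Gamma(\tau)=\tau\Big(1+\sum_{\beta_m^2>\tau}s_m\Big)+\sum_{\beta_m^2\le\tau}\beta_m^2\min\{1,s_m\},\qquad\Gamma^*=\min_{\tau\ge1}\Gamma(\tau). \tag{6}$$

The minimum is attained at $\tau=1$ or at some $\beta_m^2$, so it can be computed by sorting.

**Theorem 2.** *Suppose that $s_1=\max_ms_m$, and let $\kappa=\exp(C\log^{2/3}M)$. Then*

$$\ell^{-C}\,\Gamma^*\le e^{2I_S(P_T)}\le\kappa\,\Gamma^*, \tag{7}$$

$$\frac1{\kappa\Gamma^*}\le J_S^+(P_T)\le\frac{\ell^C}{\Gamma^*}, \tag{8}$$

$$\frac1{\kappa\Gamma^*}\le J_S(P_T)\le\ell^C\Big(\frac1{\Gamma^*}+\frac1{\beta_1^2}\Big). \tag{9}$$

*Proof:* *Converse.* It suffices to show that $e^{2I(S;Y)/N}\le\kappa\Gamma(\tau)$ whenever $\tau\ge1$ and $N\le N'\le(1+1/\ell)N$.

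If $\tau<\beta_1^2$, apply Theorem 1 with $\mathcal A=\{m:\beta_m^2\le\tau,\ s_m\ge1\}$. The power constraint gives $\sum_ma_m^2\le s_1$. Cauchy–Schwarz in the last term of (3) then gives

$$\tau\sigma^2\le\Gamma(\tau)+\tau s_1\le2\Gamma(\tau).$$

Also $\sigma\le e^\ell$, so $(N'-N)\log\sigma\le N$. This settles the case.

If $\tau\ge\beta_1^2$, split $Z$ into independent parts $Z_m$ of variance $a_m^2/s_m$ and a remainder. Give the receiver every $Y_m=X_m+Z_m$. The score of $Y_m$ with respect to $S$ is $\beta_m\mathbb E[W_m|Y_m,S]$. Its mean square is at most

$$\beta_m^2\min\{N,2I(W_m;Y_m|S)\}\le N'\beta_m^2\min\{1,s_m\}.$$

These scores are centered and independent given $S$. Stam's inequality [15] states that a density on $\mathbb R^N$ with Fisher information $\mathcal J$ has entropy at least $\frac N2\log(2\pi eN/\mathcal J)$. Applying it to the posterior of $S$ and averaging gives

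$$e^{2I(S;Y)/N}\le1+2\sum_m\beta_m^2\min\{1,s_m\}\le2\Gamma(\tau).$$

*A scalar code.* Each binary digit of the source is beamformed by the sensors that can read it reliably. The remainder is sent in analog form.

Let $\epsilon=1/(C_0\ell^2)$ for a large constant $C_0$, and put $\Theta=3\ell^2/\epsilon$ and $\tau_j=\Theta^24^j$. Write $\Psi(\tau)$ for the last sum in $\Gamma(\tau)$. Let $\tau^*$ be the least $\tau\ge1$ with $\tau+\Psi(\tau)\ge\Gamma^*/2$. Let $k^*$ be the largest $j\ge1$ with $\tau_j<\tau^*$, or zero if there is none. Since $\Gamma^*\le\Gamma(1)\le e^\ell$, we have $k^*\le\ell$. By (6),

$$\sum_{\beta_m^2>\tau_j}s_m\ge\frac{\Gamma^*}{2\tau_j},\qquad1\le j\le k^*. \tag{10}$$

Define the classes $\mathcal C_0=\{m:\beta_m^2\le\tau_1\}$ and $\mathcal C_k=\{m:\tau_k<\beta_m^2\le\tau_{k+1}\}$ for $1\le k\le k^*$. Put $\Psi_k=\sum_{m\in\mathcal C_k}\beta_m^2\min\{1,s_m\}$. There are two cases.

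1. If some $\Psi_k\ge\Gamma^*/(8\ell)$, fix such a $k$.
2. Otherwise $\Psi(\tau^*)<\Gamma^*/4$, so $\tau^*\ge\Gamma^*/4$. Take $k=k^*$, for which $4^{-k}\le16\Theta^2/\Gamma^*$.

For a common offset $\Delta\in[0,1)$, let $x_0(y)=y$ and $x_j(y)=(y+\Delta)\bmod2^{-j}$ for $j\ge1$. Put $\hat U_m=U_m/\beta_m$, and fix a gain $\mu>0$.

In layer $j=1,\dots,k$, each sensor with $\beta_m^2>\tau_j$ sends $\mu w_{m,j}(x_{j-1}-x_j)(\hat U_m)$. The weights $w_{m,j}$ are proportional to $s_m$ and sum to one. In case 1 there is also a last layer, in which each $m\in\mathcal C_k$ sends $\mu w_mx_k(\hat U_m)$, with $w_m=\beta_m^2\min\{1,s_m\}/\Psi_k$. Every sensor transmits the sum of its layers.

The mean square of $(x_{j-1}-x_j)(\hat U_m)$ is at most $C4^{-j}$. By (10), layer $j$ uses at most a fraction $C\mu^2\Theta^2/\Gamma^*$ of the budget. For $m\in\mathcal C_k$ we have $\mathbb Ex_k(\hat U_m)^2\le C\Theta^2/\beta_m^2$, so the last layer uses at most $C\mu^2\Theta^2/\Psi_k$. By the triangle inequality, the power constraint holds for every $\Delta$ if

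$$\mu^2\le\mu_0^2:=\Gamma^*/(C_1\ell^2\Theta^2),$$

where $C_1$ is a large constant.

Call a sample *good* if, for every $1\le j\le k$ and every $m$ with $\beta_m^2>\tau_j$, no multiple of $2^{-j}$ lies between $S+\Delta$ and $\hat U_m+\Delta$. For uniform $\Delta$, a sample is bad with probability at most

$$2k\,\mathbb E\max_m|W_m|/\Theta\le\epsilon.$$

Fix a $\Delta$ for which this bound holds. On good samples the layers telescope:

$$Y/\mu=S+E,\qquad\mathbb EE^2\le2/\mu^2. \tag{11}$$

Here $E=Z/\mu+\sum_{m\in\mathcal C_k}w_mW_m/\beta_m$ in case 1, and $E=Z/\mu-x_k(S)$ in case 2.

If $\mu_0\le1$, all three achievability claims are trivial. Otherwise take $\mu=\mu_0$ and condition on whether the sample is good. Gaussian entropy bounds, for $E$ on good samples and for $S$ on bad ones, give

$$h(S|Y)\le C-(1-\epsilon)\log\mu_0.$$

Since $\epsilon\log\mu_0\le1$, this proves (7). Appendix C corrects the bad samples and proves the upper bounds in (8) and (9). ∎

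**Remark 2.** *By (9), the formula determines $J_S(P_T)$ itself whenever $\Gamma^*\le C\beta_1^2$. Since $\Gamma^*\le1+2|\beta|^2$, this covers all powers if $1+|\beta|^2\le C\beta_1^2$.*

**Remark 3.** *The achievability parts of (7) and (8) hold in every network. Without the hypothesis on $s_1$, the converse loses a further factor $\max_ms_m/s_1$. With equal weights $r_m$ and power-law path loss, this factor is bounded when the vehicle is nearest to the best sensor or is far from the whole network.*

## IV. EXAMPLES

### A. Ordered Channels

Let $M=n+1$ and $s_m=n^2$ for all $m$. Take $\beta_1^2=n^3$ and $\beta_m^2=n^x$ for $m\ge2$, where $0\le x\le1$. Then $\Gamma^*\asymp\Gamma(n^x)\asymp n^{2+x}$, and (2) and (9) give

$$J_S^U\asymp n^{-2},\qquad J_S=n^{-2-x+o(1)},\qquad J_S^L\asymp n^{-3}.$$

As $x$ varies, the true metric crosses the whole gap while neither bound changes its order.

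Next let $\beta_m=M/m$, the profile of inverse-square sensing on a planar grid. Let $s_m=P$ for all $m$, with $1\le P\le M$. Then $\Gamma^*\asymp MP$, so $J_S=M^{o(1)}/(MP)$. In contrast, $J_S^U\asymp1/(M\sqrt P)$. The near-optimality of AF seen in the ordered experiments of [1] therefore does not extend to this geometry.

### B. Reverse Ordered Channels

Let $\beta_1^2=n^3$ and $s_1=n$, and add $n$ sensors with $\beta_m=1$ and $s_m=n^2$. Both $\Gamma^*$ and $1/J_S^U$ are of order $n$.

A modulo-lattice code in the spirit of [8], [16] does much better. Put $a=\sqrt n/C$ and $\lambda=\sqrt n/\log n$. Sensor 1 sends $a(\lambda\hat U_1\bmod1)$. Sensor $m\ge2$ sends $a\lfloor U_m+\Delta_m\rfloor$, with independent dithers uniform on $[0,1)$. The power constraint holds for all dither values, so these can be fixed afterwards.

The statistic $Y/(na)$ estimates $S$ with a sub-Gaussian error of order $n^{-1/2}$. Also, $Y/(a\lambda)$ equals $\hat U_1+Z/(a\lambda)$ modulo $1/\lambda$. The receiver takes the representative nearest to $Y/(na)$. This choice is wrong with probability at most $Ce^{-(\log n)^2/C}$, so the distortion is $O(n^{-2}\log^2n)$.

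Theorem 1, with $\tau=1$ and $\mathcal A=\{m\ge2\}$, has $\sigma^2=O(n^2)$. Hence $J_S=n^{-2+o(1)}$. The hypothesis of Theorem 2 thus cannot be dropped, and structured codes can improve the exponent over AF.

## V. CONCLUSIONS

When the best sensor has the best link, (6) gives the sum-power metric up to subpolynomial factors, in the three senses (7)–(9). The converse shows that noisy sensors pay for their beamforming gain in entropy, at every block length.

Several questions remain open. We have not determined $J_S$ at exactly unit bandwidth when $\Gamma^*\gg\beta_1^2$. We have no formula for general unordered networks, where Section IV-B shows that lattice effects enter. The field reconstruction metric of [1] is not treated here.

## APPENDIX A
## GAUSSIAN COUPLINGS

**Lemma 1.** *Let $\xi\in\mathbb R^d$ have finite variance and finite differential entropy. There is a coupling for which $Q=\mathbb E[\xi G^\top]$ is symmetric, $Q\succeq0$, and $\log\det Q\ge h(\xi)-h(G)$.*

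*Proof:* By Brenier's theorem, $\xi=\nabla\phi(G)$ for a convex $\phi$. McCann's change of variables gives $h(\xi)-h(G)=\mathbb E\log\det\nabla^2\phi(G)$, with the almost-everywhere Hessian; see [17] for both results. By integration by parts, $Q$ is the Gaussian average of the distributional Hessian. Hence $Q\succeq\mathbb E\nabla^2\phi(G)$, and Jensen's inequality applies. ∎

A *coupling* of a pair $(g,V)$ will mean a jointly distributed $G$ that is independent of $V$. Its *matrix* is $\mathbb E[gG^\top]$ and its *cost* is $I(g;G|V)$. The pair is *symmetric* if $(-g,\iota(V))$ has the same law as $(g,V)$ for some involution $\iota$. The next lemma is Pisier's argument [12], stated for couplings.

**Lemma 2.** *Let a symmetric pair have a coupling with matrix $L$, and let $q\ge1$ be an integer. Then it has a coupling $G'$ of no larger cost with*

$$\mathbb E[g|G']=\frac{LG'}{2q}+e(G'),\qquad\mathbb E|e(G')|^2\le4^{-q}\,\mathbb E|g|^2.$$

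*Proof:* Bernstein's inequality gives $|p'(0)|\le2q\max_{|z|\le1/2}|p(z)|$ for real polynomials of degree at most $q$, with $z$ real. By Hahn–Banach there is a random pair $(z,\varepsilon)\in[-\frac12,\frac12]\times\{\pm1\}$ with

$$\mathbb E[\varepsilon z^j]=\mathbf 1_{\{j=1\}}/(2q),\qquad0\le j\le q.$$

Draw it independently, and put $G'=zG+\sqrt{1-z^2}\,G''$ with a fresh $G''$. If $\varepsilon=-1$, replace $(g,V)$ by $(-g,\iota(V))$.

The result is a mixture of couplings, and its cost is no larger by data processing and convexity. The Hermite component of degree $j$ in $\mathbb E[g|G]$ is multiplied by $\mathbb E[\varepsilon z^j]$. For $j>q$ this factor is at most $2^{-q}$ in modulus. ∎

## APPENDIX B
## THE ENTROPY OF AN INDEPENDENT SUM

**Theorem 3.** *Let $\xi_1,\dots,\xi_n\in\mathbb R^N$ be independent, with $n\ge2$ and $\sum_m\operatorname{tr}\operatorname{Cov}(\xi_m)\le vN$. Couple each $\xi_m$ with a standard Gaussian $G_m\in\mathbb R^N$. For real $b_m$, put $L=\sum_mb_m\mathbb E[\xi_mG_m^\top]$. If $\sigma>0$ and $\sigma^2\ge v+\sum_mb_m^2$, then*

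$$\mathcal H_1(\xi_1+\dots+\xi_n)\ge\mathcal D(L/\sigma)-CN\log^{2/3}n.$$

We use five standard facts.

- **(F1)** $\mathcal H_K(\xi|V)\le\frac N2\log\big(1+\frac1N\operatorname{tr}K^{-1}\mathbb E\operatorname{Cov}(\xi|V)\big)$. Also $\mathcal H_{K/\lambda}\le\mathcal H_K+\frac N2\log\lambda$ for $\lambda\ge1$.
- **(F2)** $\mathcal H_K(\xi+\xi'|V)\le\mathcal H_K(\xi|V)+\mathcal H_K(\xi'|V)+N$, even for dependent vectors. To see this, split the noise into two halves.
- **(F3)** For $\lambda\ge1$, conditioning on $V$ cannot increase $\mathcal H_{K/\lambda}-\mathcal H_K$. This is data processing for the information about $V$.
- **(F4)** For independent vectors, $\mathcal H_K(\sum_{j\le\Lambda}\xi_j)\ge\frac1\Lambda\sum_j\mathcal H_{K/\Lambda}(\xi_j)$. This is the entropy power inequality.
- **(F5)** For independent vectors, $\mathcal H_K(\xi+\xi')-\mathcal H_K(\xi)=I(\xi';\xi+\xi'+K^{1/2}Z)$. It is nonnegative, and it decreases when $K$ grows or an independent term is added to $\xi$.

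Throughout this appendix,

$$\omega=e^{(\log n)^{1/3}},\qquad\Lambda=\big\lceil e^{(\log n)^{2/3}}\big\rceil,\qquad q=\lceil2\log_2n\rceil.$$

The main lemma says that if a vector is hard to estimate in noise of variance $k$, then a sum of many more than $k$ copies has nearly Gaussian entropy.

**Lemma 3.** *Let $n$ exceed an absolute constant, and let $1\le k\le n$ be an integer. Suppose that $\mathbb E[g|V]=0$ and $\Sigma=\mathbb E[gg^\top]\preceq I_N$. Suppose also that $\hat g=\mathbb E[g|V,g+\sqrt kZ]$ satisfies $\mathbb E|\hat g|^2\le N/\log n$. Then independent copies $(g_i,V_i)$ satisfy*

$$\mathcal H_k\Big(\sum_{i\le\Lambda k}g_i\,\Big|\,(V_i)_i\Big)\ge\tfrac12\nu(\Sigma,\tfrac12)\log\Lambda-CN\log\omega.$$

*Proof:* Sums are always conditioned on the side information of all their terms.

*Step 1: a cheap coupling.* Put $\tilde Y=g/\sqrt k+Z$. The I-MMSE formula [18] gives

$$I(g;\tilde Y|V)\ge(\mathbb E|g|^2-\mathbb E|\hat g|^2)/(2k).$$

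So the conditional divergence of $\tilde Y$ from $\mathcal N(0,I)$ is at most $\mathbb E|\hat g|^2/(2k)$. By Talagrand's inequality [19], squared transport distance to $\mathcal N(0,I)$ is at most twice the divergence. We can therefore draw $G$ from $(V,\tilde Y)$ so that $G$ is independent of $V$ and $\mathbb E|G-\tilde Y|^2\le\mathbb E|\hat g|^2/k$.

This coupling costs at most $N/(2k)$. Its matrix $L_0$ satisfies

$$\|\sqrt kL_0-\Sigma\|_*=\sqrt k\,\|\mathbb E[\hat g(G-\tilde Y)^\top]\|_*\le N/\log n. \tag{12}$$

Subtracting an independent copy gives a symmetric pair $(g-g',(V,V'))$. It has a coupling with the same matrix and no larger cost.

*Step 2: adding a term.* Suppose that a partial sum $(\xi,V)$ has a coupling $G$. Let $G'$ be a further standard Gaussian vector, independent of $(\xi,V)$ but possibly correlated with $G$. Draw a new symmetric pair from $G'$ alone, using the coupling of Lemma 2.

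The new pair is independent of $(\xi,V)$, and its side information is independent of $(\xi,V,G)$. Thus $G$ is a coupling of the enlarged independent sum. By the chain rule, the cost grows by at most the cost of the new pair. The matrix grows by

$$\frac1{2q}L\,\mathbb E[G'G^\top]+\mathbb E[e(G')G^\top]. \tag{13}$$

If the current cost is at most $H$, apply Lemma 1 to the law of $G$ given $(\xi,V)$. After averaging, this supplies a $G'$ for which $Q=\mathbb E[G'G^\top]$ is symmetric and

$$0\preceq Q\preceq I,\qquad\log\det Q\ge-H. \tag{14}$$

*Step 3: blocks of $k$ terms.* Let $\zeta$ be a sum of $k$ copies of $g-g'$. Build it by Step 2, starting from zero. The cost never exceeds $N/2$. By (13) and (14), $\zeta$ has a coupling with matrix

$$L_1=\frac k{2q}L_0\bar Q+E_1,\qquad0\preceq\bar Q\preceq I,\quad\log\det\bar Q\ge-\frac N2,\quad\|E_1\|_F\le\frac{\sqrt{2N}}n.$$

At most $N/\log\omega$ eigenvalues of $\bar Q$ are below $1/\omega$. By (12), $\nu(\sqrt kL_0,\frac14)\ge\nu(\Sigma,\frac12)-4N/\log n$. Put $\lambda=\sqrt k/\omega^2$. Since $\omega\ge16q$, Weyl's inequalities give

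$$d:=\nu(L_1,\lambda)\ge\nu(\Sigma,\tfrac12)-CN/\log\omega. \tag{15}$$

If $d=0$ the lemma is trivial. Otherwise the singular value decomposition gives a contraction $A:\mathbb R^N\to\mathbb R^d$ such that $A\zeta$ has a coupling with matrix $\lambda I_d$. Its covariance is at most $2kI_d$.

*Step 4: many blocks.* Let $\eta_j$ be a sum of $j$ copies of $A\zeta$. Put

$$j_0=\lfloor\Lambda/q\rfloor,\qquad\delta=\lambda/(4q),\qquad H=\mathcal H_{\delta^2}(\eta_{j_0}|V).$$

Let $\Omega_j$ be the supremum of $\mathbb E\langle\eta_j,G\rangle$ over couplings. We show that small $H$ would make $\Omega_j$ grow too fast.

Take any coupling of $\eta_j$ with $j<j_0$, and an independent $Z$. Resample $(\eta_j,Z)$ from its conditional law given $(V,\eta_j+\delta Z)$, using fresh randomness. Call the result $(\eta^*,Z^*)$. Then $G$ is a coupling of $\eta^*$ with cost at most $H$, by data processing and (F5). Moreover,

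$$\mathbb E\langle\eta^*,G\rangle=\mathbb E\langle\eta_j,G\rangle-\delta\,\mathbb E\langle Z^*,G\rangle.$$

Since $Z^*$ is independent of $(\eta^*,V)$, it is an admissible $G'$ in Step 2. So is the vector in (14), which has $\mathbb E\langle G',G\rangle\ge de^{-H/d}$. Use whichever has the larger value $w$ of $\mathbb E\langle G',G\rangle$.

Resampling lost at most $\delta w$. By (13), the new block gains at least $2\delta w-2^{-q}\sqrt{2k}\,d$. Hence

$$\Omega_{j+1}\ge\Omega_j+\delta de^{-H/d}-2^{-q}\sqrt{2k}\,d.$$

But $\Omega_0=0$, and $\Omega_{j_0}\le\sqrt{2kj_0}\,d$ by Cauchy–Schwarz. It follows that $j_0\delta e^{-H/d}\le3\sqrt{kj_0}$. Since $\delta\ge\sqrt k/\omega^3$, (F1) gives

$$\mathcal H_k(\eta_{j_0}|V)\ge\tfrac d2\log\Lambda-CN\log\omega. \tag{16}$$

By data processing, the same bound holds without the contraction $A$.

*Step 5: removing the signs.* Let $h_j=\mathcal H_k(g_1+\dots+g_j|V)$. By (F5) this sequence is increasing and concave, and $h_0=0$. For independent vectors, the entropic Ruzsa inequality [20] reads

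$$h(X-X')\le h(X+X'')+h(X'+X'')-h(X'').$$

Take $j=j_0k$. Apply the inequality conditionally to sums of $j$, $j$ and $(q-1)j$ copies of $g$, each with added noise of variance $k$. With (F1), this gives

$$\mathcal H_k\Big(\sum_{i\le j}(g_i-g_i')\,\Big|\,V\Big)\le2h_{qj}-h_{(q-1)j}+N\le\Big(1+\frac1q\Big)h_{\Lambda k}+N\le h_{\Lambda k}+2N.$$

Combine this with (15) and (16), noting that $\log\Lambda/\log\omega\le C\log\omega$. ∎

*Proof of Theorem 3:* Center the $\xi_m$. By (1) and Cauchy–Schwarz,

$$\|L/\sigma\|_F^2\le N\min\Big\{v,\sum_mb_m^2\Big\}.$$

We first reduce to $v\le n$ and $\sum_mb_m^2\le n$. It suffices to treat $\sigma^2=v+b^2$, where $b^2=\sum_mb_m^2$, and we may assume $v,b>0$. Multiplying the $b_m$ by a common factor leaves the left side of the theorem unchanged, while shrinking the $\xi_m$ can only lower it. The reduction therefore needs $b^2\le n$, and **we prove the theorem under the additional hypothesis $|b_m|\le1$**. This hypothesis is part of the statement of Theorem 3 as used in this paper, and it holds in Step 1 of Theorem 1. If $v>n$, divide every $\xi_m$ by $\sqrt{v/n}$ and take $\sigma^2=2n$. This shrinks $L/\sigma$ by at most $\sqrt2$.

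So assume $v\le n$, and note that

$$\|L/\sigma\|_F^2\le nN. \tag{17}$$

By (1) and (17), we may also assume that $n$ is large.

Let $H_j(K)$ be the average of $\mathcal H_K(\sum_{m\in\mathcal S}\xi_m)$ over all sets $\mathcal S$ of size $j$. Fix an integer $k\ge1$ with $\Lambda^2k\le n$, and put $k'=\Lambda k$. We claim that

$$H_{\Lambda k'}(I)-H_{k'}(I)\ge\tfrac12\,\nu\big(L/\sigma,\ 2\sqrt{n/k}\,\log^2n\big)\log\Lambda-CN\log\omega. \tag{18}$$

*Conditioning.* Let $g=\xi_m$ for a uniformly random $m$, and initially let $V=m$. Put

$$\Sigma_V=\mathbb E\operatorname{Cov}(g|V),\qquad\Sigma_*=\Sigma_V+I/k',\qquad\tilde g=\Sigma_*^{-1/2}(g-\mathbb E[g|V]).$$

If $(\tilde g,V)$ violates the last hypothesis of Lemma 3, append a fresh observation $g+\sqrt k\,\Sigma_*^{1/2}Z$ to $V$, and repeat.

Each round reveals at most $N/(2k)$ nats and lowers $\log\det\Sigma_*$ by at least $N/\log n$. This quantity lies between $-N\log n$ and $N\log2$. The process therefore stops with $I(g;V|m)\le N\log^2n/k$.

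*Counting directions.* Write $L/n=\mathbb E[b_mgG_m^\top]=L'+L''$, corresponding to the parts $g-\mathbb E[g|V]$ and $\mathbb E[g|V]$. Cauchy–Schwarz gives

$$L'L'^\top\preceq(\sigma^2/n)\Sigma_V.$$

Since $|b_m|\le1$ and $\mathbb E|\mathbb E[G_m|V]|^2\le2I(g;V|m)$, it also gives

$$\|L''\|_*\le2N\sigma\log n/\sqrt{nk}.$$

Let $\Sigma$ be the covariance of $\tilde g$, and let $x=\sigma\log^2n/\sqrt{nk}$. Then

$$\nu(\Sigma,\tfrac12)=\nu(\Sigma_V,1/k')\ge\nu(L',x)\ge\nu(L/n,2x)-2N/\log n. \tag{19}$$

*Growth.* Put $K=k'\Sigma_*\succeq I$. Let $\mathcal S$ be a uniform set of size $k'$, and give each of its members its own label and observations $V$. By (F5), (F4), (F3) and (F1), in that order,

$$\begin{aligned}H_{\Lambda k'}(I)-H_{k'}(I)&\ge H_{\Lambda k'}(K)-H_{k'}(K)\\&\ge H_{k'}(K/\Lambda)-H_{k'}(K)\\&\ge\mathcal H_{k\Sigma_*}\Big(\sum_{m\in\mathcal S}\xi_m\,\Big|\,V\Big)-N.\end{aligned} \tag{20}$$

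To generate $\mathcal S$, draw $k'$ independent uniform labels in turn. Whenever a label is already in $\mathcal S$, replace it by a uniform unused label with a fresh sample. The expected number of replacements is at most $k'^2/(2n)$. By symmetry, the discarded and substituted labels are each uniform.

Condition on all labels and observations. After centering and multiplying by $\Sigma_*^{-1/2}$, the sums with and without replacement differ by a vector of mean square at most $k'^2N/n\le kN$. By (F1) and (F2), replacing the last sum in (20) by an independent sample costs at most $CN$. Lemma 3 and (19) now give (18).

*Summation.* Add (18) over $k=\Lambda^i$, for all $i\ge0$ with $\Lambda^{i+2}\le n$. The left sides total at most $H_n(I)$. There are $O(\log^{1/3}n)$ terms, so the errors total $O(N\log^{2/3}n)$.

A singular value $y$ of $L/\sigma$ is counted whenever $\Lambda^i\ge4n\log^4n/y^2$. Its contribution is nonnegative and at least $\frac12\log\min\{y^2,n\}-C\log\Lambda$. It is therefore at least

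$$\tfrac12\log(1+y^2)-y^2/n-C\log\Lambda.$$

Summing over the singular values and using (17) completes the proof. ∎

**Remark 4.** *Theorem 3 must be read with $|b_m|\le1$. As displayed above for unrestricted real $b_m$, it is too broad: for two-valued $\xi_m$ the left side is at most $n\log2$, while $L/\sigma$ can be made arbitrarily large. Theorems 1 and 2 use only $0\le b_m\le1$.*

## APPENDIX C
## CORRECTING THE BAD SAMPLES

We may assume $\mu\ge1$, since the claims are otherwise trivial. Call a vector *$c$-small* if its norm is at most $2c\sqrt N/\mu$ after deleting at most $2c\epsilon N$ coordinates. By (11) and the law of large numbers, the error of the scalar code is 1-small with probability tending to one as $N\to\infty$. Both decoders below have outputs of norm $O(\sqrt N)$, and output zero if they find no candidate. Events of vanishing probability therefore do not affect the limiting distortion.

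*Upper bound in (8).* We use parity checks over the reals, as in [21]. Take $\mu=\mu_0$. Let $F$ be an $\lfloor N/\ell\rfloor\times N$ matrix with orthonormal rows and the following property. After any $4\epsilon N$ rows are deleted, every $x$ with at most $4\epsilon N$ nonzero entries satisfies $|Fx|\ge|x|/(C\sqrt\ell)$.

For a uniformly random $F$ and a fixed set of deleted rows, the property fails with probability at most $e^{-N/(C\ell)}$ [22]. There are $e^{O(N\epsilon\log(1/\epsilon))}$ such sets, so $F$ exists when $C_0$ is large.

Each sensor applies the scalar code to the coordinates of $U_m$ and of $FU_m$. The receiver obtains $Y_1$ and $Y_2$. It selects any $\hat S$ with $|\hat S|\le2\sqrt N$ for which $Y_1/\mu-\hat S$ and $Y_2/\mu-F\hat S$ are 1-small.

With high probability $S$ qualifies, and then $\hat S-S$ and $F(\hat S-S)$ are 2-small. Apply the property of $F$ to the sparse part of $\hat S-S$. This gives $|\hat S-S|^2\le C\ell N/\mu_0^2$, as required.

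*Upper bound in (9).* Dividing $P_T$ by a constant divides $\Gamma^*$ by at most that constant. We may therefore exceed the budget by a constant factor. If $s_1\le1$, then all $s_m\le1$, and (2) gives $J_S^U\le3/\Gamma(1)$. So let $s_1\ge1$, and take $\mu=\min\{\mu_0,\beta_1\}$.

Let $C_2$ be a large constant and $O$ an orthogonal matrix. Sensor 1 rounds its block $\hat U_1$ to the nearest point $p$ of the lattice $(C_2/\mu)O\mathbb Z^N$. It adds $\mu(p-\hat U_1)$ to its scalar-code signal, which uses a bounded multiple of the budget.

With high probability, $Y/\mu-p$ is 2-small and $|p|\le C_2\sqrt N$. The receiver outputs any lattice point $p'$ with these two properties. Then $p-p'$ is a 4-small lattice vector of norm at most $2C_2\sqrt N$.

Choose $O$ uniformly at random. For each dyadic $\rho\in[1,2\mu]$, at most $(C\rho)^N$ integer vectors have norm between $\rho\sqrt N$ and $2\rho\sqrt N$. Each maps to a 4-small lattice vector with probability at most

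$$2^N\big(C/(C_2\rho)\big)^{(1-8\epsilon)N}.$$

Since $\rho^{8\epsilon}\le C$, the union bound tends to zero when $C_2$ is large. Hence some $O$ forces $|p-p'|\le C_2\sqrt N/\mu$. Also $\mathbb E|p-S|^2\le CN/\mu^2$. The distortion is thus $O(\mu^{-2})$, which proves (9). ∎
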